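\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\Regret}{\mathcal{R}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\title{A Short Proof of the Regret Bound for Learning Energy Efficiency in Energy Harvesting Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an energy source that charges wireless nodes and learns its most energy efficient transmit power from decoding outcomes alone. Ghosh, Hanawal and Zlatanov showed that their Upper Confidence Bound algorithm for this task has logarithmic regret. We give a simpler proof of their theorem. Instead of showing that the confidence bound of each power is usually correct, we rearrange the selection rule into a deviation of one sum of independent bits. One application of Hoeffding's inequality and one convergent series then bound the number of uses of a suboptimal power. The algorithm and the leading constant are unchanged, the additive constant falls from $1+\pi^2/3$ to $3/2$, and the problem independent bound follows.
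\end{abstract}

\begin{IEEEkeywords}
Multi-Armed Bandits, Upper Confidence Bound, Regret Analysis, Energy Harvesting, Energy Efficiency
\end{IEEEkeywords}

\section{Introduction}

In a wirelessly powered network, the nodes communicate with energy that they harvest from a dedicated source. A weak source leaves them unable to deliver their codewords, while a strong one spends energy that they cannot store. Energy Efficiency (EE), the delivered rate per unit of transmit power, weighs these two losses. The authors in \cite{ghosh} treat the search for the most efficient power, without channel state information, as a multi-armed bandit problem. They propose an Upper Confidence Bound (UCB) algorithm, called UCB-EH, and their main theorem bounds its regret. Our aim is to prove that theorem as directly as possible.

Regret bounds of this type have several proofs. The authors in \cite{auer} show that a well sampled suboptimal arm is played only if its mean is overestimated or the optimal mean is underestimated. The authors in \cite[Thm.~2.1]{bubeck} give a compact version of this argument, which is the one followed in \cite{ghosh}. The authors in \cite{audibert} organize the analysis by the number of plays, and bound the time from below by the sum of two sample counts. Short proofs for a confidence level chosen from the horizon appear in \cite[Thm.~7.1]{lattimore} and \cite{krishnamurthy}. All of these works control the errors of the two arms separately.

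Concentration of a difference of two sample means is also a familiar tool. It goes back to \cite{hoeffding} and is standard for explore-then-commit policies \cite[Ch.~6]{lattimore}, whose sample counts are fixed. Closest to our use of it, the authors in \cite[App.~E]{kalvit} apply Hoeffding's inequality to a comparison of two UCB indices. They study two arms with equal means, and bound the probability that one of them takes a large fraction of the plays.

In this paper, we combine such a comparison with the counting device of \cite{audibert}. Our observation is that, after the usual logarithmic number of plays, the gap turns the \emph{difference} of the two confidence radii in the selection rule into their \emph{sum}. This sum is a valid confidence radius for the difference of the sample means, however unequal the sample counts are. Hence the two errors never have to be separated. We have not found this proof of the regret bound in the literature.

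\section{System Model}

We use the model of \cite{ghosh}. A source with positive powers $p_1,\dots,p_m$ serves $k$ nodes. When it transmits with power $P(t)$ in time slot $t$, node $j$ harvests
\begin{align*}
E_j(t)=\min\left\{b_{\max},\max\left(0,\lambda P(t)|G_j(t)|^2-p_{\min}\right)\right\}.
\end{align*}
Here $G_j(t)$ is the downlink gain, $\lambda$ the harvesting coefficient, $p_{\min}$ the operating power and $b_{\max}$ the battery capacity. In the next slot, the node spends this energy on a codeword of rate $r_0>0$, which is decoded if and only if
\begin{align*}
\log_2\left(1+E_j(t)|H_j(t+1)|^2/\sigma^2\right)>r_0,
\end{align*}
where $H_j(t+1)$ is the uplink gain and $\sigma^2$ the noise power. The received rate is $r_0$ upon decoding and $0$ otherwise.

As in the analysis of \cite{ghosh}, the gains are independent across channels and slots, and their laws do not change with time. As in the pseudo-code of \cite{ghosh}, a \emph{round} consists of choosing a power and observing the $k$ resulting decoding outcomes. Node $j$ has a weight $\omega_j\ge0$, with $\sum_j\omega_j=1$. We write $\Omega=\sum_{j=1}^k\omega_j^2$.

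\section{Problem Formulation}

We now define the regret, recall the algorithm and state its guarantee.

\subsection{Problem Setting}

Let $\mu_{ij}$ be the mean rate received from node $j$ under power $i$. The expected EE of this power is $\mu_i=\sum_j\omega_j\mu_{ij}/p_i$. Fix a maximizer $i^*$ of $\mu_i$ and put $\Delta_i=\mu_{i^*}-\mu_i$. Let $I_t$ be the power chosen in round $t$, and let $N_i(t)$ count the uses of power $i$ in the first $t$ rounds. The regret after $n$ rounds is
\begin{align}
\label{eq:regret}
\Regret_n=\sum_{t=1}^n\EE{\mu_{i^*}-\mu_{I_t}}=\sum_{i:\Delta_i>0}\Delta_i\,\EE{N_i(n)}.
\end{align}

\subsection{Notation}

Draw in advance independent bits $O_j^i(\ell)$ with means $\mu_{ij}/r_0$, for all $i$, $j$ and $\ell\ge1$. We let $O_j^i(\ell)$ be the decoding outcome of node $j$ at the $\ell$-th use of power $i$. Given the past, the outcomes of a round then have the same law as in the system model, so the regret is unchanged. This is the usual reward-stack description of a bandit \cite[Sec.~4.6]{lattimore}. For $s\ge1$, define
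\begin{align}
\label{eq:X}
X_i(s)=\frac{r_0}{s\,p_i}\sum_{\ell=1}^s\sum_{j=1}^k\omega_jO_j^i(\ell),
\qquad
c_i(s)=\frac{r_0}{p_i}\sqrt{\frac{3\Omega}{2s}}.
\end{align}
Thus $X_i(s)$ is the empirical EE of power $i$ after $s$ uses, and its mean is $\mu_i$.

\subsection{The Algorithm}

UCB-EH has an exploration parameter $\alpha$. The theorem of \cite{ghosh} is proved for $\alpha=3$, and we take the same value. The algorithm tries every power once in rounds $1,\dots,m$. In each round $t>m$, it chooses a power $i$ that maximizes
\begin{align}
\label{eq:index}
X_i\big(N_i(t-1)\big)+c_i\big(N_i(t-1)\big)\sqrt{\ln t},
\end{align}
breaking ties arbitrarily. The index \eqref{eq:index} is exactly the ratio $\mathrm{UCB}_i(t)/p_i$ of \cite{ghosh}.

Our only tool is Hoeffding's inequality for bits. We include its classical proof for completeness.

\begin{lem}[Hoeffding \cite{hoeffding}]
\label{lem:hoeffding}
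Let $Y=\sum_\ell d_\ell\xi_\ell$ be a finite sum, where the $\xi_\ell\in\{0,1\}$ are independent, the $d_\ell$ are real, and $V=\sum_\ell d_\ell^2>0$. Then, for $x\ge0$,
\begin{align*}
\Prob{Y-\EE{Y}\ge x}\le e^{-2x^2/V}.
\end{align*}
\end{lem}
\textit{Proof:} See Appendix A.

\subsection{Regret Analysis}

The following is \cite[Thm.~1]{ghosh}, with $3/2$ in place of $1+\pi^2/3$ and with an explicit problem independent bound.

\begin{thm}
\label{thm:main}
Let $B=r_0/\min_i p_i$. For every $n\ge1$, the regret of UCB-EH satisfies
\begin{align}
\label{eq:dependent}
\Regret_n&\le 6r_0^2\sum_{i:\Delta_i>0}\frac{\Omega\ln n}{p_i^2\Delta_i}+\frac32\sum_{i:\Delta_i>0}\Delta_i,\\
\label{eq:independent}
\Regret_n&\le B\sqrt{6nm\,\Omega\ln n}+\frac32\,mB.
\end{align}
In particular, $\Regret_n=O(m\Omega\ln n/\Delta)$, where $\Delta$ is the smallest positive gap, and $\Regret_n=O(\sqrt{nm\,\Omega\ln n})$ regardless of the gaps. These orders refer to $n\to\infty$, with constants that depend only on $B$.
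\end{thm}
\textit{Proof:} See Appendix A.

\section{Comparison with Earlier Proofs}

Like the standard proofs, ours sets aside a logarithmic number of uses of a suboptimal power and relies on Hoeffding's inequality. The saving lies in the treatment of the remaining uses.

The simplest earlier proof that we know for \eqref{eq:dependent}, up to its additive constant, is that of \cite[Thm.~2.1]{bubeck}, as adapted in \cite{ghosh}. It introduces an underestimation event and an overestimation event. It shows by contradiction that each remaining use triggers one of them. It then bounds each event by a union over the possible sample counts, and sums both bounds over the rounds. The proof in \cite{auer} makes the same split inside a sum over the round and both counts. The proof in \cite{audibert} compares each of the two indices with an intermediate level, and so also has two families of events to estimate.

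In Appendix A there is one family of events, obtained by rearranging the selection rule. The split into two errors and the argument by contradiction disappear, and we never have to show that the optimal power has an optimistic index. There is also no sum over rounds, because a pair of sample counts can be charged at most once.

The good-event proofs in \cite[Thm.~7.1]{lattimore} and \cite{krishnamurthy} pay $n$ plays on an event of probability $O(1/n)$. This calls for a confidence level tied to the horizon. In UCB-EH, the probability that a confidence bound fails in a given early round does not decrease with $n$, so those proofs do not give Theorem~\ref{thm:main}.

We regard the smaller additive constant as a by-product. The passage to \eqref{eq:independent} is a standard use of the Cauchy--Schwarz inequality. We write it out because \cite{ghosh} states the problem independent order without a derivation.

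\section{Conclusion}

We gave a short, self-contained proof of both regret guarantees of UCB-EH. Beyond a logarithmic number of uses, each use of a suboptimal power is charged to a pair $(s,q)$ of sample counts at which one difference of sample means is unusually large. This happens with probability at most $(s+q)^{-3}$, and these probabilities add up to at most $1/2$.

\section*{Appendix A}

\begin{proof}[\bf Proof of Lemma \ref{lem:hoeffding}]
For a bit $\xi$, let $f(\theta)=\ln\EE{e^{\theta(\xi-\EE{\xi})}}$. Then $f(0)=f'(0)=0$ and $f''(\theta)=\rho(1-\rho)\le1/4$, where $\rho=\EE{\xi e^{\theta\xi}}/\EE{e^{\theta\xi}}$. Hence $f(\theta)\le\theta^2/8$ for all real $\theta$. By Markov's inequality and independence, the probability in question is at most $e^{-\theta x+\theta^2V/8}$ for every $\theta\ge0$. Take $\theta=4x/V$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
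Fix $i$ with $\Delta_i>0$. For integers $s,q\ge1$, write $a=c_i(s)$ and $b=c_{i^*}(q)$, and define the event
\begin{align*}
A_{s,q}=\left\{X_i(s)-X_{i^*}(q)+\Delta_i\ge(a+b)\sqrt{\ln(s+q)}\right\}.
\end{align*}
By \eqref{eq:X}, the difference $X_i(s)-X_{i^*}(q)$ is a linear combination of independent bits. Its mean is $-\Delta_i$, and its squared coefficients sum to
\begin{align*}
V=\frac{r_0^2\Omega}{s\,p_i^2}+\frac{r_0^2\Omega}{q\,p_{i^*}^2}=\frac23(a^2+b^2)\le\frac23(a+b)^2.
\end{align*}
Lemma \ref{lem:hoeffding} therefore gives $\Prob{A_{s,q}}\le(s+q)^{-3}$.

Put $u=6r_0^2\Omega\ln n/(p_i^2\Delta_i^2)$. Suppose that power $i$ is chosen in a round $t\le n$ with $s=N_i(t-1)>u$, and let $q=N_{i^*}(t-1)$. Since $i$ is being used again, the initial rounds are over and $q\ge1$. Also $s+q\le t$, and $s>u$ gives $\Delta_i\ge2a\sqrt{\ln t}$. As $i$ maximizes \eqref{eq:index},
\begin{align*}
X_i(s)-X_{i^*}(q)+\Delta_i\ \ge\ (b-a)\sqrt{\ln t}+\Delta_i\ \ge\ (a+b)\sqrt{\ln t},
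\end{align*}
so $A_{s,q}$ occurs.

Different uses of power $i$ have different values of $s$, and at most $u+1$ of them have $s\le u$. Thus $N_i(n)$ is at most $u+1$ plus the number of events $A_{s,q}$ that occur. Grouping the pairs by $h=s+q$, we obtain
\begin{align}
\label{eq:count}
\EE{N_i(n)}\le u+1+\sum_{h\ge2}\frac{h-1}{h^3}\le u+1+\sum_{h\ge2}\frac1{h(h+1)}=u+\frac32.
\end{align}
Together with \eqref{eq:regret}, this proves \eqref{eq:dependent}.

For \eqref{eq:independent}, let $x_i=\max\{0,\EE{N_i(n)}-3/2\}$. By \eqref{eq:count}, $\Delta_i\sqrt{x_i}\le B\sqrt{6\Omega\ln n}$ for every $i$. Since $\Delta_i\le\mu_{i^*}\le B$ and $\sum_i x_i\le n$, the Cauchy--Schwarz inequality gives
\begin{align*}
\Regret_n-\frac32\,mB\le\sum_{i=1}^m\Delta_ix_i\le B\sqrt{6\Omega\ln n}\,\sum_{i=1}^m\sqrt{x_i}\le B\sqrt{6nm\,\Omega\ln n}.
\end{align*}
The two orders follow because the last terms of \eqref{eq:dependent} and \eqref{eq:independent} do not depend on $n$.
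\end{proof}

\end{document}
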